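# Universal Lower Bounds for Cyclic Dual Coordinate Ascent

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Dual Coordinate Ascent (SDCA) converges linearly for smooth losses. Shalev-Shwartz and Zhang, who proved this, also observed that the linear rate disappears in experiments when the examples are visited in a fixed cyclic order. Existing lower bounds for cyclic methods concern specially built problems. We show that the slowdown is the rule. For ridge regression with normalized examples and noisy labels, the dual sub-optimality after $k$ epochs follows one explicit curve of order $k^{-1/2}$, whatever the examples and their order, until it reaches the statistical error. For a class of losses that includes the logistic loss, the best possible exponent is $2/3$.

## 1 Introduction

Given vectors $x_1,\dots,x_n\in\mathbb R^d$, convex losses $\phi_i$ and $\lambda>0$, regularized loss minimization has the primal and dual objectives
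$$P(w)=\frac1n\sum_{i=1}^n\phi_i(x_i^\top w)+\frac\lambda2\|w\|^2,\qquad D(\alpha)=-\frac1n\sum_{i=1}^n\phi_i^*(-\alpha_i)-\frac\lambda2\|w(\alpha)\|^2,$$
where $w(\alpha)=(\lambda n)^{-1}\sum_i\alpha_ix_i$. Their optimizers are denoted by $w^*$ and $\alpha^*$. An iteration of dual coordinate ascent (DCA) maximizes $D$ over one coordinate, and $n$ iterations form an epoch.

SDCA draws the coordinate at random. For $1$-smooth losses and the common choice $\lambda=1/n$, Shalev-Shwartz and Zhang [14] proved that $k$ epochs multiply the expected dual sub-optimality by at most $e^{-k/2}$. They also ran DCA in a cyclic order, shuffled once, and found it slower than this bound. We ask how much of their guarantee can be extended to that method. One might hope that favorable data, a good order, or better step sizes would be enough.

Our answer depends on the examples through their effective dimension.

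**Definition 1.** Let $\Sigma=\frac1n\sum_ix_ix_i^\top$. The effective dimension is $d_\lambda=\operatorname{tr}\,\Sigma(\Sigma+\lambda I)^{-1}\le d$.

Under noise of variance $\sigma^2$, the standard bound on the estimation error of ridge regression is $\sigma^2d_\lambda/n$. Hence $d_\lambda\ll n$ is the usual regime of learning. For $\lambda=1/n$, our results are as follows.

- For the squared loss, the label noise contributes about $\sigma^2/\sqrt{32\pi k}$ to the dual sub-optimality when $1\ll k\ll(n/d_\lambda)^2$. This holds for **every** set of unit vectors and **every** order. For a random order, the primal sub-optimality is also $\Omega(\sigma^2/\sqrt k)$.
- For logistic regression and related models, the duality gap averaged over $k$ epochs is $\tilde\Omega(k^{-2/3})$, for every nondegenerate design and every order. Some loss in this class attains the exponent.
- For any convex loss and any update rule in a once-shuffled order, the primal and dual distances to the optimum cannot both be $o(k^{-1/2})$ uniformly in $n$, unless the gradient noise at the optimum vanishes.

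## 2 Related Work

Cyclic DCA converges linearly on many fixed problems [10, 18], and Gladin and Ibodova [4] give computable bounds on its contraction factor for a given SVM instance. Oswald and Zhou [11] bound the rate of Gauss–Seidel after one random reordering. These rates may deteriorate with $n$. Our results describe the long phase that comes before they take effect.

The closest work is that of Sun and Ye [15]. They proved that cyclic coordinate descent can be slower than the randomized method by a factor of order $n^2$. Their Hessian has equal off-diagonal entries (see also [8]). In our setting it corresponds to ridge regression in which all the $x_i$ coincide. They report much smaller gaps on random matrices, and ask what kind of analysis would explain practical behavior. We show that for the dual of ridge regression, every normalized data set behaves like their example for order $(n/d_\lambda)^2$ epochs, including the leading constant. A restriction such as $d_\lambda\ll n$ is needed: on square Gaussian systems, shuffling once performs well [3].

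On the randomized side, the smooth-loss analysis of SDCA is tight in the worst case [1]. Drawing a new permutation in each epoch matches independent sampling for smooth, strongly convex objectives [9].

Two classical ideas lie behind our proofs. The Cauchy law of Lemma 1 is a quantitative matrix relative of the theorems that connect the two Hermitian components of a Volterra operator [5]. The exponent $2/3$ is suggested by the decay of energy in Burgers' equation with white-noise initial data [2]. We prove both statements directly.

The table compares the rates after $k$ epochs, for $\lambda=1/n$ and large $n$.

| Method and loss | Instances | Quantity | Rate |
|---|---|---|---|
| SDCA, $1$-smooth [14] | all | dual | $O(e^{-k/2})$ |
| Cyclic, quadratic [15] | one family | contraction per epoch | $1-O(n^{-2})$ |
| Cyclic, squared (Theorem 1) | all unit vectors, all orders | dual | $\Theta(k^{-1/2})$, exact constant |
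| Cyclic, squared (Theorem 2) | all unit vectors, random order | primal | $\Omega(k^{-1/2})$ |
| Cyclic, logistic (Theorem 3) | nondegenerate designs, all orders | mean gap | $\tilde\Omega(k^{-2/3})$ |

## 3 Basic Results

We study the following procedure, where $\pi$ is a permutation of $\{1,\dots,n\}$.

> **Procedure Cyclic-DCA($\pi$)**
>
> Set $\alpha^{(0)}=0$.
>
> For $t=1,2,\dots$: let $i=\pi(1+((t-1)\bmod n))$, obtain $\alpha^{(t)}$ from $\alpha^{(t-1)}$ by maximizing $D$ over $\alpha_i$, and set $w^{(t)}=w(\alpha^{(t)})$.

Throughout, $\|x_i\|\le1$. The order may depend on the $x_i$ in any way, but not on the label noise. In this section we also assume:

1. $\|x_i\|=1$ and $\phi_i(a)=\frac12(a-y_i)^2$ for all $i$.
2. The label vector $y$ has an arbitrary mean $\bar y$ and covariance $\sigma^2I$.

With $\kappa=1/(1+2\lambda n)$, define
$$U_k=\frac\kappa\pi\int_0^\pi\big(1-(1-\kappa^2)\sin^2\vartheta\big)^{k-1}d\vartheta .$$
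As shown in Section 7.1,
$$\frac{\kappa}{2\sqrt k}\le U_k\le\frac{\kappa}{\sqrt{(1-\kappa^2)k}},\qquad U_k\sim\frac{\kappa}{\sqrt{\pi(1-\kappa^2)k}}\quad(k\to\infty).\tag{1}$$

**Theorem 1.** *For all unit vectors $x_1,\dots,x_n$, every order, every $\lambda>0$ and every $k\ge1$,*
$$\mathbb E[D(\alpha^*)-D(\alpha^{(kn)})]=\frac{\sigma^2}2v_k+\mathrm{bias}_k,\qquad\text{where}\quad\big|\sqrt{v_k}-\sqrt{U_k}\big|\le7\sqrt{d_\lambda/n}.$$
*Here $v_k$ does not depend on the labels, and $\mathrm{bias}_k$ lies between $0$ and the optimal primal value for the noiseless labels $\bar y$.*

**Remark 1.** If $\bar y_i=x_i^\top w_0$, then $\mathrm{bias}_k\le\lambda\|w_0\|^2/2$. The sub-optimality is therefore $(1+o(1))\sigma^2U_k/2$ whenever the latter is much larger than the statistical error $\sigma^2d_\lambda/n+\lambda\|w_0\|^2$. In this range neither the geometry of the data nor the order affects the leading term. The lower bound holds for any $\bar y$, and it also applies to the duality gap.

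**Remark 2.** Normalization is needed only for the exact curve. For $\|x_i\|\le1$ and $\lambda=1/n$, Lemma 2 with $\ell=\sqrt k$ gives $v_k\ge\operatorname{tr}\Sigma/(160\sqrt k)-Cd_\lambda/n$, with $C$ an absolute constant.

The next theorem shows that the predictor itself converges slowly.

**Theorem 2.** *Let $\lambda=1/n$, and let $\pi$ be uniformly random and independent of $y$. There are absolute constants $c,C>0$ such that, for $C\log^4n\le k\le c\,(n/d_\lambda)^2$,*
$$\frac1{kn}\sum_{t=kn}^{2kn}\mathbb E[P(w^{(t)})-P(w^*)]\ge\frac{c\,\sigma^2}{\sqrt k}.$$

Our bounds concern the iterates, and hence the "Random" output of [14]. We do not analyze averaged iterates.

## 4 Non-Quadratic Losses

Let $\lambda=1/n$ and $\phi_i(a)=\Phi(a)-y_ia$, with each $\phi_i$ bounded below. We assume:

1. $0<\Phi''\le1$, and $\Phi''$ is $1$-Lipschitz.
2. The labels are independent, with $\mathbb Ey_i=\Phi'(x_i^\top w_0)$ for some $\|w_0\|\le R$. Also $|y_i-\mathbb Ey_i|\le1$ and $\operatorname{Var}y_i\ge\sigma^2>0$.
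3. $\Sigma\succeq\mu I$ for some $\mu>0$.

We measure progress by the cumulative duality gap
$$\Gamma_k=\frac1n\sum_{t=1}^{kn}\mathbb E[P(w^{(t)})-D(\alpha^{(t)})].$$
For SDCA, the proof of [14, Theorem 2] gives $\Gamma_k\le2\,\mathbb E[D(\alpha^*)-D(0)]$ for all $k$.

**Theorem 3.** *There is a constant $c>0$, depending only on $\Phi,R,\sigma,\mu$, such that Cyclic-DCA with any order satisfies*
$$\Gamma_k\ge c\,(k/\log k)^{1/3}\qquad\text{for }3\le k\le c\,n^{1/3}.$$

Thus the gap admits no bound $O(k^{-a})$ with $a>2/3$ that is uniform in $n$. The exponent $2/3$ cannot be lowered for this class, because a non-quadratic loss can make the method faster.

**Theorem 4.** *Let $d=1$, $x_i=1$ and $\Phi(a)=(a^2-a+\sin a)/4$, and let the labels be independent and uniform on $\{\pm\frac13\}$. Then the assumptions above hold with $w_0=0$, and $\Gamma_k\le Ck^{1/3}$ for $1\le k\le n^{1/3}$, where $C$ is an absolute constant.*

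## 5 Arbitrary Update Rules

A *cyclic dual method* starts at $\alpha^{(0)}=0$, changes only the scheduled coordinate at each iteration, and sets $w^{(t)}=w(\alpha^{(t)})$. The new value of that coordinate is unrestricted. It may depend on all the data, on $\pi$, and on $\alpha^*$.

**Theorem 5.** *Fix any convex losses and a dual optimum $\alpha^*$, and let $\sigma_*=\frac1n\sum_i\|\alpha_i^*x_i-\lambda w^*\|$. If $\pi$ is uniformly random, then every cyclic dual method satisfies, for $1\le k\le n/2$,*
$$\frac1n\mathbb E\|\alpha^{(kn)}-\alpha^*\|_1+\frac{2\lambda}k\sum_{t=0}^{kn}\mathbb E\|w^{(t)}-w^*\|\ge\frac{\sigma_*}{6\sqrt k}.$$

**Remark 3.** The quantity $\sigma_*$ is the mean norm of the stochastic gradients at the optimum. For $\lambda=1/n$, the second term is essentially twice the mean primal distance along the run. So when $\sigma_*$ stays bounded away from zero, no step-size rule makes both distances decay geometrically with constants independent of $n$.

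## 6 Examples

We take $\lambda=1/n$ in all the examples.

**Ridge regression.** Here $U_1=1/3$, $U_2=5/27$ and $U_k\sim(8\pi k)^{-1/2}$. By Theorem 1, reducing the expected gap to the statistical level $\sigma^2d_\lambda/n$ takes $\Omega((n/d_\lambda)^2)$ epochs. SDCA needs only logarithmically many. The range of the theorem has the right order. If the data consist of $d$ orthogonal vectors, each repeated $n/d$ times, then each epoch contracts the error by $1-\Omega(d^2/n^2)$ [15, Proposition 3.1].

**Kernel ridge regression.** If the $j$-th eigenvalue of $\Sigma$ is $O(j^{-2a})$ with $a>1/2$, then $d_\lambda=O(n^{1/(2a)})$. The curve $U_k$ is then followed for $\Omega(n^{2-1/a})$ epochs.

**Classification.** Theorem 3 covers well-specified logistic regression, with $\Phi(a)=\log(1+e^a)$ and $y_i\in\{0,1\}$. The hinge loss and the smoothed hinge loss used in the experiments of [14] are covered only by Theorem 5.

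## 7 Proofs

We use two standard facts. For differentiable losses, if iteration $t$ updates coordinate $i$, then
$$\alpha_i^{(t)}=-\phi_i'(x_i^\top w^{(t)}).\tag{2}$$
For all $w_0$ and $\alpha$,
$$P(w_0)-D(\alpha)=\frac1n\sum_i\big[\phi_i(x_i^\top w_0)+\phi_i^*(-\alpha_i)+\alpha_ix_i^\top w_0\big]+\frac\lambda2\|w(\alpha)-w_0\|^2.\tag{3}$$
When the order is fixed, we relabel the examples so that $\pi$ is the identity.

The plan is to express an epoch through a skew-symmetric matrix $S$. Directions in which $S$ is large converge slowly. Lemma 1 shows that the number of such directions is essentially determined by the norms of the examples.

Given vectors $z_1,\dots,z_n$, let $G$ be their Gram matrix, and let $T$ be its lower triangular part, including the diagonal. Put
$$B=I+G,\qquad H=I-B^{-1},\qquad d_G=\operatorname{tr}H,\qquad K=T-T^\top,$$
$$S=B^{-1/2}KB^{-1/2},\qquad Q=B^{-1/2}\operatorname{diag}(B)B^{-1/2},$$
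$$W=B^{-1/2}(I+T)B^{-1/2}=\tfrac12(I+Q+S),\qquad M=I-W^{-1}.$$
Expanding the square gives
$$\|b\|^2-\|Mb\|^2=u^\top Qu,\qquad u=W^{-1}b,\tag{4}$$
so $\|M\|\le1$. We call a matrix *accretive* if its Hermitian part is positive semidefinite, and we write $s_j(\cdot)$ for singular values.

### 7.1 Proof of Theorem 1

**Lemma 1 (Cauchy law).** *Let $\psi:\mathbb R\to[0,1]$ be even, $C^2$ and nondecreasing on $[0,\infty)$, with $1-\psi$ integrable. Suppose that*
$$c_1=\sup_s|s\psi'(s)|\qquad\text{and}\qquad c_2=\Big(\tfrac12\int(\psi'^2+\psi''^2)\Big)^{1/2}$$
*are finite. If $\zeta$ is a standard Cauchy variable, then*
$$\Big|\sum_j\psi(s_j(S))-\sum_i\mathbb E\,\psi(\|z_i\|^2\zeta)\Big|\le2\max(3,c_1+c_2)\,d_G .$$

**Proof.** For $x\ge0$ let $\Psi(x+\mathrm iy)=\mathbb E\psi(y+x\zeta)$. For a real accretive matrix $N$, let $\Psi[N]$ be the sum of $\Psi$ over the eigenvalues of $N$. If $N$ is skew-symmetric, then $\Psi[N]=\sum_j\psi(s_j(N))$. The matrix $K+G$ is triangular, with diagonal entries $\|z_i\|^2$. We must therefore compare $\Psi[S]$ with $\Psi[K+G]$.

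Write $G=G_1+G_2$, where $G_1$ is the spectral part of $G$ with eigenvalues above $1$, and let $r=\operatorname{rank}G_1$. Then $r+\operatorname{tr}G_2\le2d_G$. Let $R_p=(I+G_p)^{-1/2}$, so that $B^{-1/2}=R_1R_2$. We proceed in four steps.

*From $K+G$ to $K+G_1$.* Let $\hat\varphi$ be the Fourier transform of $\varphi=1-\psi$. Cauchy–Schwarz with the weight $1+t^2$, followed by Plancherel's identity, gives $\frac1\pi\int_0^\infty t|\hat\varphi(t)|\,dt\le c_2$. By Fourier inversion,
$$\Psi[N]=n-\frac1\pi\int_0^\infty\hat\varphi(t)\operatorname{tr}e^{-tN}\,dt .$$
Accretive matrices satisfy $\|e^{-tN}\|\le1$. Duhamel's formula then gives $|\operatorname{tr}e^{-t(N+G_2)}-\operatorname{tr}e^{-tN}|\le t\operatorname{tr}G_2$. This step changes $\Psi$ by at most $c_2\operatorname{tr}G_2$.

*From $K+G_1$ to $K$.* For $\operatorname{Re}\nu>0$, integration by parts gives
$$\Psi(\nu)=1+\frac1\pi\int\psi'(s)\arg(\nu-\mathrm is)\,ds .$$
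Let $N$ have positive definite symmetric part, and let $\Theta_N(s)$ be the sum of $\arg(\nu-\mathrm is)$ over its eigenvalues. For a vector $g$, the function $\Theta_{N+gg^\top}-\Theta_N$ tends to $0$ at infinity, and it is a continuous argument of
$$\frac{\det(N+gg^\top-\mathrm isI)}{\det(N-\mathrm isI)}=1+g^\top(N-\mathrm isI)^{-1}g .$$
This number has positive real part, so the argument stays in $(-\pi/2,\pi/2)$. Since $\int|\psi'|\le2$, adding $gg^\top$ changes $\Psi$ by at most $1$. Apply this $r$ times, starting from $K+\epsilon I$, and let $\epsilon\to0$. The total change is at most $r$.

*From $K$ to $S_2=R_2KR_2$.* We have $s_j(S_2)\le s_j(K)$. If $K$ is invertible, then
$$0\le\sum_j[\psi(s_j(K))-\psi(s_j(S_2))]\le c_1\sum_j\log\frac{s_j(K)}{s_j(S_2)}=c_1\log\det(I+G_2)\le c_1\operatorname{tr}G_2 .$$
If $K$ is singular, apply the same bound to $K+\epsilon I$ and pass to the limit.

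*From $S_2$ to $S=R_1S_2R_1$.* The Hermitian matrices $\mathrm iS$ and $\mathrm iS_2$ have the same compression to $\ker G_1$, which has codimension $r$. By interlacing, their eigenvalue counting functions differ by at most $r$. The change is at most $r\int|\psi'|\le2r$.

The four changes sum to at most $3r+(c_1+c_2)\operatorname{tr}G_2$. ∎

**Proof of Theorem 1.** Let $\eta=1/(\lambda n)$, $\tau=1+\eta$ and $z_i=\sqrt\eta\,x_i$. Then $d_G=d_\lambda$ and $nD(\alpha)=y^\top\alpha-\frac12\alpha^\top B\alpha$. By (2), an epoch maps $\alpha$ to the vector $\alpha'$ given by
$$(I+T)(\alpha'-\alpha)=y-B\alpha.$$
Thus $b^k=B^{1/2}(\alpha^{(kn)}-\alpha^*)$ equals $-M^kB^{-1/2}y$, and the dual sub-optimality is $\|b^k\|^2/(2n)$. This gives the stated decomposition, with
$$v_k=\frac1n\|M^kB^{-1/2}\|_F^2,\qquad\mathrm{bias}_k=\frac1{2n}\|M^kB^{-1/2}\bar y\|^2\le\frac1{2n}\bar y^\top B^{-1}\bar y .$$
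The last expression is the optimal value for the labels $\bar y$.

We next replace $M^k$ by a normal matrix. Let $f(\nu)=\big(\frac{\nu-1}{\nu+1}\big)^k$ and $A=Q+S=\tau I+S-\tau H$. Then $A$ is accretive and $M^k=f(A)$. Let $e$ be an eigenvector of the normal matrix $\tau I+S$, with eigenvalue $\nu_0$. Since $\operatorname{Re}\nu_0=\tau$, the function
$$g(\nu)=\frac{f(\nu)-f(\nu_0)}{\nu-\nu_0}$$
is bounded by $2/\tau$ on the imaginary axis, and hence on the right half-plane.

Von Neumann's inequality [17], in its half-plane form, states that $\|g(A)\|\le\sup_{\operatorname{Re}\nu\ge0}|g(\nu)|$ for accretive $A$ and rational $g$. Therefore
$$\|f(A)e-f(\nu_0)e\|=\|g(A)(A-\nu_0I)e\|\le2\|He\|.$$
Summing squares over an orthonormal eigenbasis gives $\|M^k-f(\tau I+S)\|_F\le2\|H\|_F$. Also $\|I-B^{-1/2}\|_F\le\|H\|_F\le\sqrt{d_\lambda}$. Hence
$$\Big|\sqrt{nv_k}-\Big(\sum_j\psi(s_j(S))\Big)^{1/2}\Big|\le3\sqrt{d_\lambda},\tag{5}$$
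where
$$\psi(s)=|f(\tau+\mathrm is)|^2=(1-p(s))^k,\qquad p(s)=\frac{4\tau}{(\tau+1)^2+s^2}.$$

We now apply Lemma 1. Since $\tau+1\ge2$, we have $|p'|\le2|s|p/(4+s^2)$ and $|p''|\le6p/(4+s^2)$. Binomial probabilities are at most one, so $kp(1-p)^{k-1}\le1$ and $k(k-1)p^2(1-p)^{k-2}\le2$. It follows that
$$|\psi'|\le\frac{2|s|}{4+s^2},\qquad|\psi''|\le\frac{14}{4+s^2}.$$
Thus $c_1\le2$ and $c_2\le5$. The substitution $s=(\tau+1)\cot\vartheta$ gives
$$\mathbb E\psi(\eta\zeta)=\frac\eta\pi\int\frac{(1-p(s))^{k-1}}{(\tau+1)^2+s^2}\,ds=U_k .$$
Lemma 1 yields $|\sum_j\psi(s_j(S))-nU_k|\le14d_\lambda$. Together with (5) and $3+\sqrt{14}<7$, this proves the theorem. ∎

To obtain (1), write the integrand of $U_k$ as $(\kappa^2+(1-\kappa^2)\cos^2\vartheta)^{k-1}$ and expand. This gives $U_k=\kappa\,\mathbb E\big[\binom{2m}m4^{-m}\big]$, where $m\sim\mathrm{Bin}(k-1,1-\kappa^2)$. The two bounds follow from Jensen's inequality and
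$$(4m+1)^{-1/2}\le\tbinom{2m}m4^{-m}\le(m+1)^{-1/2},\qquad\mathbb E\,\frac1{m+1}\le\frac1{(1-\kappa^2)k}.$$
The asymptotic formula follows from Laplace's method.

### 7.2 Proof of Theorem 2

The iterates are linear in $y$, so the mean of $y$ only adds a nonnegative term to the expected error. We may take $\bar y=0$, $\sigma=1$ and $d\le n$. Let $X$ have rows $x_i^\top$, and put
$$a^j=\alpha^{(jn)}-\alpha^*,\qquad\Delta^j=a^j-a^{j-1},\qquad u^{(t)}=w^{(t)}-w^*.$$
For every order, $\mathbb E_y\|a^j\|^2=\|B^{-1/2}M^jB^{-1/2}\|_F^2\ge nv_j-d_\lambda$. By (4), $2\sum_{j>k}\mathbb E_y\|\Delta^j\|^2\le nv_k$. In the stated range of $k$, Theorem 1 therefore gives
$$\sum_{j=k+1}^{2k}\mathbb E_y\|a^j\|^2\ge c'n\sqrt k,\qquad\sum_{j=k+1}^{2k}\mathbb E_y\|\Delta^j\|^2\le\frac{n}{\sqrt k},\tag{6}$$
with an absolute constant $c'>0$.

Generate $\pi$ by sorting independent uniform keys $\theta_i\in\{1,\dots,N\}$, where $N=4n^2$, breaking ties at random. We use a trigonometric factorization of the triangular matrix, in the spirit of [6]. For $1\le m<N$, let $\omega_m=2N\sin\frac{\pi m}{2N}\ge2m$ and
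$$\mathsf c_m(\theta)=\sqrt{2/\omega_m}\,\cos\frac{\pi m(\theta-1/2)}N,\qquad\mathsf s_m(\theta)=-\sqrt{2/\omega_m}\,\sin\frac{\pi m\theta}N .$$
The discrete cosine expansion reads
$$\mathbf 1[\theta>\theta']=1-\theta'/N+\mathsf c(\theta)^\top\mathsf s(\theta').$$
For uniform $\theta$ we have $\mathbb E\,\mathsf c=0$ and $\mathbb E\,\mathsf c\mathsf c^\top=\mathbb E\,\mathsf s\mathsf s^\top=\operatorname{diag}(1/\omega_m)$. Both vectors have squared norm at most $1+\log N$.

For a $d\times(N-1)$ matrix $Y$, write $[Y]^2=\mathbb E_\theta\|XY\mathsf c(\theta)\|^2$. Let $\ell$ be a large constant times $\log^2n$. We claim that with probability at least $1/2$, the keys are distinct and, for all $Y$,
$$\max\Big\{\sum_i(x_i^\top Y\mathsf c(\theta_i))^2,\ \sum_i(x_i^\top Y\mathsf s(\theta_i))^2\Big\}\le2[Y]^2+\ell\|Y\|_F^2.\tag{7}$$

The matrix Chernoff bound [16] states the following. If independent positive semidefinite $p\times p$ matrices have norm at most $\rho$, and their expected sum is $\preceq I$, then their sum is $\preceq2I$ except with probability $p(e/4)^{1/\rho}$. Let $g_i=x_i\otimes\mathsf c(\theta_i)$ and $V=\frac\ell2I+\sum_i\mathbb Eg_ig_i^\top$. Apply the bound to $V^{-1/2}g_ig_i^\top V^{-1/2}$, with $p\le nN$ and $\rho=2(1+\log N)/\ell$, and do the same for $\mathsf s$. Ties have probability at most $1/8$, so the claim follows.

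Fix such keys and an epoch $j$, and write $\Delta=\Delta^j$. The path of the primal error during the epoch is
$$u_j(\theta)=u^{((j-1)n)}+\sum_i\mathbf 1[\theta>\theta_i]\Delta_ix_i=q+Y\mathsf c(\theta),$$
where $q=\mathbb E_\theta u_j(\theta)$ and $Y=\sum_i\Delta_ix_i\mathsf s(\theta_i)^\top$. By (7),
$$\|Y\|_F^2=\sum_i\Delta_ix_i^\top Y\mathsf s(\theta_i)\le\|\Delta\|\big(2[Y]^2+\ell\|Y\|_F^2\big)^{1/2},$$
which implies $\ell\|Y\|_F^2\le2[Y]^2+\ell^2\|\Delta\|^2$.

By (2), $a_i^j=-x_i^\top u_j(\theta_i)-\Delta_i$. Also $\mathbb E_\theta\|Xu_j(\theta)\|^2=\|Xq\|^2+[Y]^2$. A second use of (7) gives
$$\|a^j\|^2\le16\,\mathbb E_\theta\|Xu_j(\theta)\|^2+6\ell^2\|\Delta^j\|^2 .$$
If $k\ge12\ell^2/c'$, then (6) implies $\sum_{j=k+1}^{2k}\mathbb E_y\mathbb E_\theta\|Xu_j(\theta)\|^2\ge c'n\sqrt k/32$.

Finally we average over the keys. Given $\pi$ and that the keys are distinct, they form a uniform $n$-subset of $\{1,\dots,N\}$. Each of the $n+1$ iterates of an epoch then has expected weight at most $\frac{N+1}{N(n+1)}\le\frac1n$ in $\mathbb E_\theta$. An iterate belongs to at most two epochs, so
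$$\frac2n\sum_{t=kn}^{2kn}\mathbb E\|Xu^{(t)}\|^2\ge\frac{c'n\sqrt k}{64}.$$
The theorem follows because $P(w^{(t)})-P(w^*)\ge\|Xu^{(t)}\|^2/(2n)$. ∎

### 7.3 Proof of Theorem 3

We isolate the slow directions with the filter $J=W(W+\ell I)^{-1}$. It commutes with $W$ and $M$. Since $W$ is accretive,
$$\|Jb\|^2\le b^\top Jb,\qquad\|J\|\le1,\qquad\|JW^{-1}\|\le1/\ell.\tag{8}$$

**Lemma 2.** *If all $\|z_i\|\le1$ and $\ell\ge\sqrt k\ge1$, then $\|M^kJ^2\|_F^2\ge\operatorname{tr}G/(160\ell)-Cd_G$, where $C$ is an absolute constant.*

**Proof.** Apply Lemma 1 to a dilation of a fixed smooth function, so that $\psi=0$ for $|s|\le23\ell$ and $\psi=1$ for $|s|\ge46\ell$. We have
$$\Pr(\|z_i\|^2|\zeta|\ge46\ell)=\frac2\pi\arctan\frac{\|z_i\|^2}{46\ell}\ge\frac{\|z_i\|^2}{92\ell}.$$
So $\|Su\|\ge23\ell\|u\|$ on a subspace of dimension at least $\operatorname{tr}G/(92\ell)-Cd_G$.

Take $u$ in this subspace and put $b=Wu$. Since $\|Q\|\le2$, we have $\|b\|\ge10\ell\|u\|$. The identity $I-J^2=\ell(I+J)JW^{-1}$ then gives $\|J^2b\|\ge0.8\|b\|$. Also $\|W^{-1}M^jJ^2b\|\le\|u\|$ for all $j\ge0$. Applying (4) $k$ times,
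$$\|M^kJ^2b\|^2\ge0.64\|b\|^2-2k\|u\|^2\ge0.62\|b\|^2 .$$
Sum this over an orthonormal basis of the space of such vectors $b$. ∎

**Proof of Theorem 3.** Constants may depend on $\Phi,R,\sigma,\mu$. Note that $d\le1/\mu$. Put $\Lambda=(k/\log k)^{1/3}$ and $\ell=k/\Lambda\in[\sqrt k,k]$. We suppose that $n\ge k^3/\delta$ and $\Gamma_k\le\delta\Lambda$, and derive a contradiction when $\delta$ is a small enough constant. The other constants do not depend on $\delta$.

*Linearization.* Let $m_i=x_i^\top w_0$, $\xi_i=y_i-\Phi'(m_i)$ and $h_i=\Phi''(m_i)$. Then $h_i\in[h_0,1]$ for a constant $h_0>0$. Take $z_i=\sqrt{h_i}\,x_i$, so that all the matrices above are deterministic. Define
$$\tilde\alpha_i^j=\alpha_i^{(jn)}/\sqrt{h_i},\qquad\tilde\xi_i=\xi_i/\sqrt{h_i},\qquad\tilde y_i=\tilde\xi_i+z_i^\top w_0.$$
For $t=(j-1)n+i$ and $p=x_i^\top(w^{(t)}-w_0)$, let
$$q_i^j=\big(\Phi'(m_i+p)-\Phi'(m_i)-h_ip\big)/\sqrt{h_i}.$$
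With $\omega(r)=\min(r,r^2)$, we have $|q_i^j|\le C\omega(\|w^{(t)}-w_0\|)$. By (2),
$$(I+T)(\tilde\alpha^j-\tilde\alpha^{j-1})=\tilde y-q^j-B\tilde\alpha^{j-1}.$$
Hence $b^j=B^{1/2}\tilde\alpha^j-B^{-1/2}\tilde y$ satisfies $b^j=Mb^{j-1}-W^{-1}B^{-1/2}q^j$. Iterating and applying $J^2$ gives
$$M^kJ^2b^0=J^2b^k+\sum_{j=1}^k\sum_{i=1}^nq_i^j\,g_{j,i},\qquad g_{j,i}=M^{k-j}J^2W^{-1}B^{-1/2}e_i.\tag{9}$$

*A small gap makes $q$ and $b^k$ small.* Since $\Phi''$ is bounded below on $[-R-1,R+1]$,
$$\Phi(m_i+p)-\Phi(m_i)-\Phi'(m_i)p\ge c\,\omega(|p|).$$
For $|p|\le r$ we have $\omega(|p|)\ge p^2/\max(1,r)$. Using $\Sigma\succeq\mu I$, with $r=\|w-w_0\|$, we get
$$P(w)-P(w_0)\ge c\mu\,\omega(r)-\|\nabla P(w_0)\|\,r .$$
We also have $\mathbb E\|\nabla P(w_0)\|^2\le C/n$. So for small $\delta$, with probability at least $0.9$,
$$P(w)-P(w_0)\ge\tfrac12c\mu\,\omega(\|w-w_0\|)-C/n\qquad\text{for all }w.\tag{10}$$

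The nonnegative quadratic $\|\tilde\alpha-\tilde\xi\|^2+\|\sum_i\tilde\alpha_iz_i-w_0\|^2$ has Hessian $2B$ and minimizer $B^{-1}\tilde y$. Its value at $\tilde\alpha^k$ is therefore at least $\|b^k\|^2$. Since $\phi_i^*$ is $1$-strongly convex, (3) gives
$$\|b^k\|^2\le2nh_0^{-1}\big(P(w_0)-D(\alpha^{(kn)})\big).$$

With probability at least $0.9$, the realized cumulative gap is at most $10\delta\Lambda$. Each of its $kn$ gaps is at least $D(\alpha^*)-D(\alpha^{(kn)})$. Inequality (10) bounds $P(w_0)-P(w^*)$ by $C/n$, and it bounds $|q_i^j|$ by $C$ times the current gap plus $C/n$. Thus, with probability at least $0.8$,
$$\sum_{j,i}|q_i^j|\le C\delta n\Lambda,\qquad\|b^k\|^2\le C\delta n/\ell.\tag{11}$$

*Most of the vectors $g_{j,i}$ are short.* Let $E=(I+T)/\ell$. By (8),
$$\ell^2\|g_{j,i}\|^2\le(B^{-1/2}JB^{-1/2})_{ii}=\big(B^{-1}-(B+E)^{-1}\big)_{ii}\le\frac2\ell+\big((I+E)^{-1}-(B+E)^{-1}\big)_{ii}.$$
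The last step uses $(B^{-1})_{ii}\le1$ and $((I+E)^{-1})_{ii}\ge1-2/\ell$, which holds because $E$ is triangular.

The final matrix has rank at most $d$ and norm at most $2$, so the absolute values of its diagonal entries sum to at most $2d$. Therefore $\|g_{j,i}\|^2\le3/\ell^3$, except for at most $2d\ell$ values of $i$. Let $\Pi$ project onto the orthogonal complement of the at most $2d\ell k$ exceptional vectors.

*The right side of (9) lies in a small set.* Under (11), the projected sum in (9) lies in the convex hull of $2nk$ fixed vectors of norm at most $\rho=C\delta n\Lambda\ell^{-3/2}$. By Maurey's sampling argument [12], each point of this hull is within $\rho/\sqrt m$ of an average of $m$ of these vectors. There are at most $(e(1+2nk/m))^m$ such averages.

Take $m=\lceil\delta n/(\ell\log k)\rceil$. Since $\Lambda^2/\ell=1/\log k$, we get $\rho^2/m\le C\delta n/\ell$. So with probability at least $0.8$, the vector $\Pi M^kJ^2b^0$ lies in a union of at most
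$$\exp\big(C\delta\log(1/\delta)\,n/\ell\big)$$
fixed balls of radius $C\sqrt{\delta n/\ell}$.

*The left side of (9) is spread out.* Up to a fixed shift, $\Pi M^kJ^2b^0=F\varepsilon$, where
$$\varepsilon_i=\frac{\xi_i}{\sqrt{\operatorname{Var}y_i}},\qquad F=-\Pi M^kJ^2B^{-1/2}\operatorname{diag}\big(\sqrt{\operatorname{Var}(y_i)/h_i}\big).$$
We have $\|F\|\le C$. Since $\operatorname{tr}G\ge h_0\mu n$ and $\ell^2k\le\delta n$, Lemma 2 gives
$$\|F\|_F^2\ge\sigma^2\big(\|M^kJ^2\|_F^2-2d\ell k-d\big)\ge cn/\ell .$$
The entries of $\varepsilon$ are independent and centered, have unit variance, and are bounded by $1/\sigma$. For such a vector, the small-ball inequality [13, Corollary 2.4] states that
$$\Pr\big(\|F\varepsilon-x\|<\tfrac12\|F\|_F\big)\le2\exp\big(-c\|F\|_F^2/\|F\|^2\big)\qquad\text{for every }x.$$
For small $\delta$, each of our balls thus has probability at most $2e^{-cn/\ell}$. Since $n/\ell\ge1/\delta$, their union has probability below $0.8$. This is a contradiction. ∎

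### 7.4 Proof of Theorem 4

We have $\Phi'(0)=0$, $\Phi''\in[\frac14,\frac34]$ and $\Phi'''(a)=-\frac14\cos a$, so the assumptions hold. The increasing function $\beta=(\Phi')^{-1}$ maps $[-\frac13,\frac13]$ into $[-1,1]$. Since $\beta'(0)=2$ and $\beta''=-(\Phi'''/\Phi''^3)\circ\beta$, there is $c>0$ with
$$\beta(r)\le2r+8r^2\quad\text{for all }r,\qquad\beta(r)\ge2r+cr^2\quad\text{for }|r|\le\tfrac13.\tag{12}$$

Put $r_i^j=y_i-\alpha_i^{(jn)}$ and $w_i^j=w^{((j-1)n+i)}$. For $i,j\ge1$, (2) gives
$$w_i^j=\beta(r_i^j),\qquad w_i^j+r_i^j=w_{i-1}^j+r_i^{j-1}.$$
By induction, $|r_i^j|\le\frac13$ and $w_i^j\in\beta([-\frac13,\frac13])$.

For $0\le i\le n$, define $V_i^j=\sum_{i'=1}^ir_{i'}^j-\sum_{j'=1}^jw_0^{j'}$. Then $V_i^{j-1}-V_i^j=w_i^j$. For $i\ge1$ this reads
$$V_i^j+\beta(V_i^j-V_{i-1}^j)=V_i^{j-1}.\tag{13}$$
Sum (13) over $i$ and $j$ and apply (12). Since $\mathbb EV_i^0=0$ and $\sum_ir_i^j=\sum_iy_i-w_n^j$, we obtain
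$$c\sum_{j=1}^k\sum_{i=1}^n\mathbb E(r_i^j)^2\le2k-\sum_{i=1}^n\mathbb EV_i^k.\tag{14}$$

We bound $V_{i_0}^k$ from below, for $i_0\ge3k^2$, by a barrier. Let
$$p=i_0-2k,\qquad\ell=k^{2/3},\qquad g(s)=\sqrt{\ell+s^2/\ell},\qquad\Xi=1+\max_{0\le i\le n}\frac{|V_i^0-V_p^0|}{g(i-p)}.$$
Then $|g'|\le\ell^{-1/2}$ and $|g''|\le\ell^{-3/2}$. The sequence $V^0$ is a random walk. Doob's inequality on the ranges $|i-p|\le2^m\ell$, for $m\ge0$, gives $\mathbb E\,\Xi^2\le C$. Define
$$\underline V_i^j=V_p^0-\Xi\,g(i-p-2j)-11\,\Xi^2j/\ell .$$
By construction, $\underline V_i^0\le V_i^0$ and $\underline V_0^j\le-g(p)\le-k\le V_0^j$ for $j\le k$. With $s=i-p-2j$, (12) gives
$$\underline V_i^j+\beta(\underline V_i^j-\underline V_{i-1}^j)-\underline V_i^{j-1}\le\Xi\,[g(s+2)-3g(s)+2g(s-1)]-\frac{3\,\Xi^2}\ell\le0,$$
because the bracket is at most $3\ell^{-3/2}$.

The left side of (13) increases in $V_i^j$ and decreases in $V_{i-1}^j$. Induction therefore gives $\underline V_i^j\le V_i^j$ for all $j\le k$. In particular,
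$$\mathbb EV_{i_0}^k\ge-C(\sqrt\ell+k/\ell)=-2Ck^{1/3}.$$
For $i_0<3k^2$ we use $\mathbb EV_{i_0}^k\ge-k$. Since $n\ge k^3$, the right side of (14) is $O(nk^{1/3})$.

It remains to bound the gap. We have $|w_i^j|\le4|r_i^j|$ and $\mathbb E(w^*)^2=O(1/n)$, so
$$\mathbb E[P(w_i^j)-P(w^*)]\le C\big(\mathbb E(r_i^j)^2+1/n\big).$$
By (3) with $w_0=0$, the dual sub-optimality from iteration $jn$ onward is at most $\frac2n\sum_i(r_i^j)^2+\frac1{2n}$. Summing these bounds gives $\Gamma_k=O(k^{1/3})$. ∎

### 7.5 Proof of Theorem 5

Let $g_i=\alpha_i^*x_i$. These vectors have mean $\lambda w^*$. The differences $f_s=g_{\pi(s)}-g_{\pi(k+s)}$, for $s\le k$, have a joint law that is invariant under sign changes. By Jensen's inequality, $\mathbb E\|f_s\|\ge\sigma_*$.

For fixed vectors and independent uniform signs, the Khinchin–Kahane inequality [7] states that $\mathbb E\|\sum_s\pm f_s\|\ge(\frac12\sum_s\|f_s\|^2)^{1/2}$. The right side is at least $(2k)^{-1/2}\sum_s\|f_s\|$, so $\mathbb E\|\sum_sf_s\|\ge\sigma_*\sqrt{k/2}$. All windows of $k$ consecutive positions have the same law. The triangle inequality then gives
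$$\mathbb E\Big\|\sum_{s=p+1}^{p+k}g_{\pi(s)}\Big\|\ge\sigma_*\sqrt{k/8}\qquad(0\le p\le n-k).$$

Because the order is cyclic, the coordinates of a window are updated consecutively in every epoch. Hence, whatever the update rule,
$$\sum_{s=p+1}^{p+k}\alpha_{\pi(s)}^{(kn)}x_{\pi(s)}=\lambda n\sum_{j=0}^{k-1}\big(w^{(jn+p+k)}-w^{(jn+p)}\big).$$
Combine the last two displays by the triangle inequality, and sum over the at least $n/2$ values of $p$. Each coordinate occurs at most $k$ times, and each iterate occurs at most twice. Thus
$$\frac n2\,\sigma_*\sqrt{k/8}\le k\,\mathbb E\|\alpha^{(kn)}-\alpha^*\|_1+2\lambda n\sum_{t=0}^{kn}\mathbb E\|w^{(t)}-w^*\|.$$
Dividing by $kn$ completes the proof. ∎
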